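\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\def\x{\mathbf{x}}
\def\w{\mathbf{w}}
\def\vv{\mathbf{v}}
\def\uu{\mathbf{u}}
\def\e{\mathbf{e}}
\def\E{\mathbb{E}}
\def\F{\mathbb{F}}
\def\Z{\mathbb{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Limits of Fast Multi-Instance Multi-Label Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fast methods for multi-instance multi-label learning (MIML) score a label by the largest inner product between the $z$ instances of a bag and the $K$ sub-concepts of the label. If such a model fits the data with margin $\gamma$, a kernel method learns to predict in time $N^{O(1/\sqrt\gamma)}$, where $N=zK$. Earlier lower bounds left open whether the degree of this polynomial must depend on the margin at all. We show that the exponent is optimal up to logarithmic factors, in two senses. First, for small $\gamma$ and $\max\{z,K\}\ge\gamma^{-4}$, every statistical query learner has complexity $N^{\Omega(1/(\sqrt\gamma\log(1/\gamma)))}$. Second, if learning with errors is exponentially hard, then every learner needs time $N^{\Omega(1/(\sqrt\gamma\lambda^4))}$, where $\lambda=\log((\log N)/\gamma)$, provided $1/\sqrt\gamma$ and $\log N$ exceed a constant multiple of $\lambda^4$. Both bounds also apply to intersections of halfspaces with a margin. Finding the key instance of a bag costs much more, even when the bag labels determine it uniquely. For fixed $K$ and small fixed $\gamma$ it takes time $z^{\Theta(K/\gamma^2)}$, where the lower bound assumes the randomized exponential time hypothesis.

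\medskip
\noindent\emph{Keywords:} MIML, margin, lower bounds, key instance, sub-concepts
\end{abstract}

\section{Introduction}

A linear classifier with margin $\gamma$ can be learned with $1/\gamma^2$ perceptron updates, because each mistake names the vector by which to update. This information is missing when an object has several parts. An image labeled \emph{sea} has many regions, and the label does not say which region shows the sea or which kind of sea it shows. Multi-instance multi-label learning (MIML) \cite{ZZHL12} describes such an object by a bag of instances and a set of labels.

Huang, Gao and Zhou \cite{HGZ13} observed that MIML methods scale poorly, and introduced MIMLfast. It keeps $K$ linear sub-concepts for each label and scores a bag of $z$ instances by the best of the $N=zK$ pairs. Its updates are cheap and it performs well in experiments. However, its convergence analysis keeps the pairs that the algorithm itself selects, so it does not guarantee an accurate predictor. The best guarantee known in terms of $N$ and $\gamma$, for large $N$, comes from polynomial kernels and costs $N^{O(1/\sqrt\gamma)}$ \cite{KS08,GK19}. To our knowledge, no earlier lower bound for learners with unrestricted output excludes a cost of $g(\gamma)\cdot\mathrm{poly}(N)$. With such a cost, large bags and many sub-concepts would be inexpensive at every fixed margin.

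In this paper, we show that the exponent $1/\sqrt\gamma$ is necessary up to logarithmic factors. For statistical query learners the bound is unconditional. It holds for every sufficiently small margin, including constant ones, once $\max\{z,K\}\ge\gamma^{-4}$. For arbitrary learners it rests on the exponential hardness of learning with errors (LWE), and requires $1/\sqrt\gamma$ and $\log N$ to exceed a constant multiple of $\log^4((\log N)/\gamma)$. In particular, that assumption rules out time polynomial in $N$ already at margin $(\log\log N)^{-9}$. Both results come from one construction, which splits the data into short blocks. The margin depends on the length of one block, while the difficulty grows with the total length.

MIMLfast is also meant to explain a label by pointing to its key instance. We determine the cost of this task when the bag labels leave only one possible answer. For fixed $K$ and small fixed $\gamma$, and under the randomized exponential time hypothesis (ETH), the exponent of $z$ is $\Theta(K/\gamma^2)$. Thus sub-concepts enter the base of the cost of prediction, but the exponent of the cost of explanation.

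Section 2 presents the construction, and Section 3 derives the bounds. Section 4 discusses earlier work, and Section 5 concludes.

\section{The Block-Sum Approach}

A bag $X$ contains at most $z$ instances from the unit ball of $\mathbb R^d$. In the model of \cite{HGZ13}, label $l$ has the score
\[
f_l(X)=\max_{\x\in X}\ \max_{k\le K}\ \ip{\vv_{l,k}}{\x},\qquad \vv_{l,k}=W_0^\top\w_{l,k},
\]
where $W_0$ maps instances to a space shared by the labels. We place no restriction on the dimension of that space, and normalize by $\|\vv_{l,k}\|\le1$. A \emph{problem with parameters $(z,K,\gamma)$} is a distribution of labeled bags for which some model has $f_l(X)\ge\gamma$ on relevant labels and $f_l(X)\le-\gamma$ on irrelevant ones. The instances of a bag may be dependent. Throughout, $N=zK\ge2$, $0<\gamma\le1$, and logarithms have base two.

We first record the upper bound. It is the Chebyshev argument of \cite{KS08,GK19}, applied with a set kernel \cite{GFKS02}.

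\begin{lemma}\label{lem:upper}
Each label can be predicted online with $N^{O(1/\sqrt\gamma)}$ mistakes and time $d\cdot N^{O(1/\sqrt\gamma)}$ per bag.
\end{lemma}
\begin{proof}
Let $r=\lceil\log(4N)/\sqrt\gamma\rceil$ and $p(t)=T_r(1+\gamma+t)^2$, where $T_r$ is the Chebyshev polynomial. Then $p\ge0$ everywhere and $p\le1$ on $[-1,-\gamma]$. For $t\ge\gamma$ we have $p(t)\ge4N^2$, because $T_r(1+2\gamma)\ge\frac12(1+2\sqrt\gamma)^r\ge2N$. Hence
\[
\sum_{\x\in X}\sum_{k\le K}p(\ip{\vv_{l,k}}{\x})-2N
\]
is at least $N$ when $l$ is relevant, and at most $-N$ otherwise. This expression is linear in
\[
\Phi(X)=\Big(1,\ \sum_{\x\in X}\x^{\otimes0},\ \ldots,\ \sum_{\x\in X}\x^{\otimes2r}\Big).
\]
The absolute values of the coefficients of $p$ sum to at most $81^r$, so the weight vector has norm at most $2N+81^rK$. Also $\|\Phi(X)\|^2\le1+z^2(2r+1)$. The perceptron bound now gives $N^{O(1/\sqrt\gamma)}$ mistakes, and each kernel value $\ip{\Phi(X)}{\Phi(X')}$ takes $O(z^2(d+r))$ operations.
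\end{proof}

We now build the hard problems. Let $a=(a_1,\ldots,a_R)$ be a data string and $s=(s_1,\ldots,s_R)$ a secret string, with blocks $a_i,s_i\in\{0,1\}^b$. Their \emph{block sums} are
\[
\sigma(a,s)=(\ip{a_1}{s_1},\ldots,\ip{a_R}{s_R})\in\{0,\ldots,b\}^R.
\]
Each instance, or each sub-concept, will represent one guess of this vector. A guess takes only $R\log(b+1)$ bits, although the secret has $bR$ bits. The next lemma checks the guess with a margin that does not depend on $R$.

\begin{lemma}\label{lem:embed}
Let $0<\delta\le1$, and let $S_0,S_1\subseteq\{0,\ldots,b\}^R$, not both empty, satisfy $\|c-c'\|^2\ge\delta R$ for all $c\in S_0$ and $c'\in S_1$. Suppose that
\[
\max\{z,K\}\ge(b+1)^R\qquad\text{and}\qquad\gamma\le\frac{\delta}{20b^2}.
\]
Then there are bags $X(a)$ in dimension $R(4b^2+1)$, and for every $s$ a model with labels $0$ and $1$, such that
\[
\sigma(a,s)\in S_y\quad\Longrightarrow\quad f_y(X(a))\ge\gamma\ \text{ and }\ f_{1-y}(X(a))\le-\gamma.
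\]
The bag $X(a)$ does not depend on $s$. It can be computed with $\mathrm{poly}(N)$ operations and membership tests for $S_0$ and $S_1$.

Suppose in addition that all distinct elements of $S_0\cup S_1$ have squared distance at least $\delta R$. Then, whenever $\sigma(a,s)\in S_0\cup S_1$, exactly one inner product between an instance and a sub-concept is at least $\gamma$, and all the others are at most $-\gamma$.
\end{lemma}
\begin{proof}
Write $\iota_c=(-1)^y$ for $c\in S_y$. For $0\le j\le b$, let $\mathbf 1_j\in\{0,1\}^b$ consist of $j$ ones followed by zeros. Put $\Lambda=b\sqrt{5R}$, and let $\rho$ be the power of two in $(1/(2\Lambda),1/\Lambda]$.

If $z\ge(b+1)^R$, we take one instance for each $c\in S_0\cup S_1$ and one sub-concept for each label $l$:
\[
\x_c=\rho\,(\iota_c,\ \alpha_i\otimes\alpha_i)_{i\le R},\qquad
\vv_l=\Lambda^{-1}\big((-1)^l\delta/2,\ -\beta_i\otimes\beta_i\big)_{i\le R},
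\]
where $\alpha_i=(a_i,\mathbf 1_{c_i})$ and $\beta_i=(s_i,-\mathbf 1_b)$. Otherwise $K\ge(b+1)^R$. We then take a single instance, and give each label one sub-concept for each $c$:
\[
\x=\rho\,(1,\ \alpha_i\otimes\alpha_i)_{i\le R},\qquad
\vv_{l,c}=\Lambda^{-1}\big((-1)^l\iota_c\delta/2,\ -\beta_i\otimes\beta_i\big)_{i\le R},
\]
where now $\alpha_i=(a_i,-\mathbf 1_b)$ and $\beta_i=(s_i,\mathbf 1_{c_i})$.

In both cases $\|\alpha_i\|^2,\|\beta_i\|^2\le2b$. Each block therefore has squared norm at most $5b^2$ before scaling, and all vectors lie in the unit ball. Also $\ip{\alpha_i}{\beta_i}=\ip{a_i}{s_i}-c_i$, so the inner product for label $l$ and guess $c$ is
\[
\frac{\rho}{\Lambda}\Big((-1)^l\iota_c\,\frac{\delta R}2-\|\sigma(a,s)-c\|^2\Big).
\]
Let $\sigma(a,s)\in S_y$. The bracket equals $\delta R/2$ when $l=y$ and $c=\sigma(a,s)$. It is at most $-\delta R/2$ if $c\notin S_l$, and also if $\|\sigma(a,s)-c\|^2\ge\delta R$. These two cases cover every $c$ when $l=1-y$. Under the additional assumption they cover every pair $(l,c)\ne(y,\sigma(a,s))$. Finally, $\rho\delta R/(2\Lambda)\ge\delta/(20b^2)\ge\gamma$. The bag is computed by listing at most $N$ guesses.
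\end{proof}

\section{Lower Bounds}

\subsection{Settings}

Our prediction problems have two labels, exactly one of which is relevant to each bag. We call them \emph{two-label problems}. The learner may output any predictor, and its error is the probability of ranking the irrelevant label first. The bounds therefore apply to ranking as well as to predicting label sets. The case $K=1$ is multi-instance learning of a halfspace. In the case $z=1$, the points to which a label is irrelevant form an intersection of $K$ halfspaces.

A \emph{statistical query} learner \cite{K98} submits functions of a labeled bag with values in $[-1,1]$. It receives their expectations up to an additive tolerance, with the errors chosen adversarially. After a random projection, the perceptron can be run in this model with polynomial overhead \cite{FGV17}. Lemma~\ref{lem:upper} is thus an upper bound for these learners too.

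\subsection{Statistical Query Learners}

We need sets $S_0,S_1$ whose elements are well separated, but which are hard to detect without the secret. We take two cosets of a lattice. For a real number $t$, let $\|t\|_{\Z}$ be its distance to the nearest integer.

\begin{lemma}\label{lem:lattice}
Let $R\ge8$, and let $P$ be a prime in $[2^R,2^{R+1}]$. There is $g\in\Z_P^R$ such that:
\begin{enumerate}
\item[(i)] $\ip ge\notin\{0,1,-1\}\pmod P$ for every nonzero $e\in\Z^R$ with $\|e\|^2<R/10$;
\item[(ii)] for every nonzero $h\in\Z_P$, at least $R/2$ indices $i$ satisfy $\|hg_i/P\|_{\Z}\ge1/100$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $g$ uniformly. The number of vectors $e$ in (i) is at most
\[
8^{R/10}\Big(\sum_{j\in\Z}8^{-j^2}\Big)^R\le1.56^R.
\]
Each of them is nonzero modulo $P$, so (i) fails with probability at most $3\cdot0.78^R$. For a fixed $h\ne0$, the indices violate the inequality in (ii) independently, each with probability at most $1/50+1/P\le1/36$. Hence (ii) fails with probability at most $P\cdot2^R\cdot36^{-R/2}\le2(2/3)^R$. For $R\ge8$ the two failure probabilities sum to less than one.
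\end{proof}

\begin{thm}\label{thm:sq}
There are constants $c_0,\gamma_0>0$ with the following property. Let $\gamma\le\gamma_0$, let $\max\{z,K\}\ge\gamma^{-4}$, and put
\[
T=N^{c_0/(\sqrt\gamma\,\log(1/\gamma))}.
\]
Every learner that makes at most $T$ statistical queries of tolerance $1/T$ has expected error at least $1/2-2/T$ on some two-label problem with parameters $(z,K,\gamma)$ and dimension at most $(\log N)/\gamma$. This holds even if every inner product between an instance and a sub-concept has absolute value at least $\gamma$, and exactly one of them is positive for each bag.
\end{thm}
\begin{proof}
Set
\[
b=\big\lfloor(200\gamma)^{-1/2}\big\rfloor,\qquad R=\Big\lfloor\frac{\log\max\{z,K\}}{\log(b+1)}\Big\rfloor.
\]
For small $\gamma_0$ we have $b+1\le\gamma^{-1/2}$, so $R\ge8$. Since $\max\{z,K\}\ge\sqrt N$,
\begin{equation}\label{eq:bR}
bR=\Omega\Big(\frac{\log N}{\sqrt\gamma\log(1/\gamma)}\Big).
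\end{equation}
Take $P$ and $g$ from Lemma~\ref{lem:lattice}, and let
\[
S_y=\{c\in\{0,\ldots,b\}^R:\ \ip gc\equiv y\pmod P\},\qquad y\in\{0,1\}.
\]
By (i), both parts of Lemma~\ref{lem:embed} apply with $\delta=1/10$.

Let $\E_0$ denote expectation over uniform and independent $a$ and $y$. With $\omega=\exp(2\pi\mathrm i/P)$, define
\[
W_s(a,y)=P\cdot I[\sigma(a,s)\in S_y]=\sum_{h\in\Z_P}\omega^{-hy}\prod_{i\le R}\omega^{hg_i\ip{a_i}{s_i}},
\]
where $I[\cdot]$ is the indicator function. Since $W_s(0,0)>0$, there is a distribution $\mathcal D_s$ of $(a,y)$ with density $W_s/\E_0W_s$. The learning problem presents the bag $X(a)$ with relevant label $y$, and it has all the properties in the statement. Because $X(a)$ does not depend on $s$, a query is a function $\phi(a,y)\in[-1,1]$.

Put $\Delta_\phi(s)=\E_0[\phi W_s]-\E_0\phi$. Removing the term $h=0$ gives
\[
\Delta_\phi(s)=\frac12\sum_{y\in\{0,1\}}\sum_{h\ne0}\omega^{-hy}\,\big(U_h\phi(\cdot,y)\big)(s),
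\qquad
(U_h\psi)(s)=\E_a\Big[\psi(a)\prod_{i\le R}\omega^{hg_i\ip{a_i}{s_i}}\Big].
\]
The operator $U_h$ is a tensor product over the $bR$ bits. Each bit of block $i$ contributes the matrix
\[
\frac12\begin{pmatrix}1&1\\1&\zeta\end{pmatrix},\qquad\zeta=\omega^{hg_i},
\]
whose squared operator norm is
\[
\frac{2+|1+\zeta|}4=\cos^2\Big(\frac\pi2\,\|hg_i/P\|_{\Z}\Big).
\]
By (ii), every $h\ne0$ satisfies $\|U_h\|\le\cos(\pi/200)^{bR/2}=2^{-2\kappa bR}$, where $\kappa>0$ is an absolute constant. For small $\gamma_0$ we also have $P\le2^{\kappa bR}$. The Cauchy--Schwarz inequality then gives, for uniform $s$,
\begin{equation}\label{eq:delta}
\E_s|\Delta_\phi(s)|\le P\cdot2^{-2\kappa bR}\le2^{-\kappa bR}.
\end{equation}

By Eq.~\ref{eq:bR}, we can choose $c_0$ so that $T\le2^{\kappa bR/4}$. We choose $\gamma_0$ so that also $12\le2^{\kappa bR/4}$. Fix the coins of the learner, and answer each query $\phi$ by $\E_0\phi$. This produces at most $T$ queries and a predictor, none of which depends on $s$. Add to the queries the constant function $1$ and the error function of the predictor. The latter has $\E_0$-mean $1/2$.

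By Eq.~\ref{eq:delta} and Markov's inequality, all these functions satisfy $|\Delta_\phi(s)|\le1/(4T)$, except with probability
\[
(T+2)\cdot4T\cdot2^{-\kappa bR}\le12T^2\,2^{-\kappa bR}\le1/T
\]
over $s$. When they do,
\[
|\E_{\mathcal D_s}\phi-\E_0\phi|=\frac{|\Delta_\phi(s)-\Delta_1(s)\,\E_0\phi|}{1+\Delta_1(s)}\le\frac1T.
\]
In that case all the answers are valid for $\mathcal D_s$, and the predictor has error at least $1/2-1/T$. Let the oracle for $\mathcal D_s$ return $\E_0\phi$ whenever this is valid, and the true mean otherwise. The error, averaged over $s$ and the coins, is at least $1/2-2/T$. Some fixed $s$ therefore attains this bound.
\end{proof}

\subsection{General Learners}

For unrestricted algorithms we use the LWE problem of Regev \cite{R09}, with polynomial modulus and polynomially many samples. The best known attacks at these parameters take exponential time.

\begin{assumption}\label{as:lwe}
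Let $q$ be the least prime above $n^3$, and let $M=\lceil3(n+1)\log q\rceil$. Let $A\in\F_q^{M\times n}$, $t\in\F_q^n$ and $u\in\F_q^M$ be uniform and independent. Let $e\in\Z^M$ have independent entries, each a centered Gaussian of standard deviation $\sqrt n$ rounded to the nearest integer. There is $c_1>0$ such that, for all large $n$, no circuit of size $2^{c_1n}$ distinguishes $(A,At+e)$ from $(A,u)$ with advantage $1/10$.
\end{assumption}

Decryption in Regev's scheme evaluates an inner product modulo $q$. A single wrong block sum can change its value, so we first add redundancy. We use the polynomial encoding of Aaronson and Wigderson \cite{AW09}.

\begin{lemma}\label{lem:code}
Let $q$ be a prime with $4D\le q\le2^\ell$, let $R=4D\ell^2$, and let $I_0,I_1\subseteq\F_q$ be disjoint. There are maps $\alpha\mapsto a(\alpha)$ and $\beta\mapsto s(\beta)$ from $\F_q^{bD}$ to $(\{0,1\}^b)^R$, and sets $S_0,S_1\subseteq\{0,\ldots,b\}^R$ at squared distance at least $R/(2\ell^2)$ from each other, such that
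\[
\ip\alpha\beta\in I_y\quad\Longrightarrow\quad\sigma(a(\alpha),s(\beta))\in S_y.
\]
The maps and the membership tests take time $\mathrm{poly}(b,q,\ell)$.
\end{lemma}
\begin{proof}
Arrange each of $\alpha$ and $\beta$ in $b$ rows of length $D$. Let $F_j$ and $G_j$ be the polynomials of degree less than $D$ that interpolate their $j$-th rows at $1,\ldots,D$. Then $H=\sum_jF_jG_j$ has degree less than $2D$, and $\sum_{\xi=1}^DH(\xi)=\ip\alpha\beta$.

Index the blocks by triples $(\xi,k,k')$ with $1\le\xi\le4D$ and $0\le k,k'<\ell$, and represent field elements by integers in $[0,q)$. The block of $a(\alpha)$ lists bit $k$ of $F_1(\xi),\ldots,F_b(\xi)$. The block of $s(\beta)$ lists bit $k'$ of $G_1(\xi),\ldots,G_b(\xi)$. For $c\in\{0,\ldots,b\}^R$, put
\[
H_c(\xi)=\sum_{k,k'}2^{k+k'}c_{\xi,k,k'}\bmod q.
\]
For the true block sums, $H_c$ agrees with $H$ at all $4D$ points. Let $S_y$ consist of those $c$ for which $H_c$ is given by a polynomial of degree less than $2D$ and $\sum_{\xi=1}^DH_c(\xi)\in I_y$. The required implication follows.

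If $c\in S_0$ and $c'\in S_1$, their polynomials are distinct, so they differ at more than $2D$ points. Each such point gives a separate coordinate in which $c$ and $c'$ differ. Hence $\|c-c'\|^2\ge2D=R/(2\ell^2)$.
\end{proof}

In the next theorem, the running time covers training and one prediction.

\begin{thm}\label{thm:lwe}
Under Assumption~\ref{as:lwe}, there are constants $c_2,C>0$ such that the following holds for every learning algorithm and all sufficiently large $N$. Put $\lambda=\log((\log N)/\gamma)$, and suppose that
\[
\min\{1/\sqrt\gamma,\ \log N\}\ge C\lambda^4.
\]
If the algorithm has expected error at most $1/3$ on every two-label problem with parameters $(z,K,\gamma)$ and dimension at most $(\log N)/\gamma$, then its worst-case running time on these problems is at least
\[
N^{c_2/(\sqrt\gamma\,\lambda^4)}.
\]
\end{thm}
\begin{proof}
Set
\[
\ell=\lceil4\lambda\rceil,\qquad b=\Big\lfloor\frac1{7\ell\sqrt\gamma}\Big\rfloor,\qquad D=\Big\lfloor\frac{\log\max\{z,K\}}{4\ell^3}\Big\rfloor,\qquad n=bD-1.
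\]
For large $C$ we have $b,D\ge2$, and
\begin{equation}\label{eq:n}
n=\Omega\Big(\frac{\log N}{\sqrt\gamma\,\lambda^4}\Big)=\Omega(C\log N)
\end{equation}
with absolute implied constants. In particular, $n$ is large when $N$ is large.

Take $q$ and $M$ from Assumption~\ref{as:lwe}. Since $n\le2^\lambda\le N$, we have $4D\le q\le2n^3\le2^\ell$. Let $I_y$ be the set of residues within $q/8$ of $y\lfloor q/2\rfloor$, and apply Lemma~\ref{lem:code}. With $\delta=1/(2\ell^2)$ and $b+1\le2^\ell$,
\[
(b+1)^R\le2^{4D\ell^3}\le\max\{z,K\},\qquad\frac{\delta}{20b^2}=\frac1{40\ell^2b^2}\ge\gamma.
\]
So Lemma~\ref{lem:embed} applies, in dimension at most $20D\ell^2b^2\le(\log N)/\gamma$.

Suppose the learner runs in time $T$. Given a pair $(A,u)$, we generate labeled bags as follows. Draw $y\in\{0,1\}$ and $r\in\{0,1\}^M$ uniformly, form the ciphertext
\[
\alpha=\big(r^\top A,\ r^\top u+y\lfloor q/2\rfloor\big)\in\F_q^{n+1},
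\]
and output the bag $X(a(\alpha))$ with relevant label $y$. We train the learner on independent examples of this kind and test it on one fresh example, stopping it after $T$ steps. We accept if it predicts the fresh label correctly.

Suppose first that $u=At+e$. With probability $1-o(1)$ every entry of $e$ has absolute value at most $n$, and then $|r^\top e|\le Mn<q/8$ for every $r$. For $\beta=(-t,1)$ we obtain
\[
\ip\alpha\beta=r^\top e+y\lfloor q/2\rfloor\in I_y.
\]
Conditionally on $(A,t,e)$, the examples are therefore independent draws from a two-label problem with parameters $(z,K,\gamma)$. We accept with probability at least $2/3-o(1)$.

Suppose next that $u$ is uniform. The maps $r\mapsto(r^\top A,r^\top u)$ form a universal hash family from $2^M$ inputs to $q^{n+1}$ outputs. By the leftover hash lemma, the key $(A,u)$ together with the hash of the fresh $r$ is within statistical distance $\frac12\sqrt{q^{n+1}/2^M}=o(1)$ of uniform. The training examples use only $(A,u)$ and independent coins. So we accept with probability at most $1/2+o(1)$.

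This test has advantage $1/6-o(1)$, and it can be implemented by a circuit of size $(TN)^{O(1)}$. Assumption~\ref{as:lwe} gives $\log T+\log N=\Omega(n)$. By Eq.~\ref{eq:n}, the term $\log N$ can be dropped when $C$ is large enough, and the bound follows.
\end{proof}

\subsection{Key Instance Detection}

We now fix one label and a finite sample of bags that is fitted by a model with $K$ sub-concepts and margin $\gamma$. Any $K$ vectors, with no restriction on norm or margin, call an instance \emph{positive} if one of them has a positive inner product with it. They are \emph{consistent} if the bags containing a positive instance are exactly the relevant bags. The sample is \emph{identifiable} if all consistent $K$-tuples agree on which of its instances are positive.

In \emph{key instance detection}, the input is an identifiable sample together with one of its bags that has exactly one positive instance. The task is to output that instance. The data determine the answer, so any difficulty is computational.

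\begin{thm}\label{thm:key}
Key instance detection can be solved in time $(zK)^{K/\gamma^2}$ times a polynomial in the input size and $K/\gamma$. Conversely, under the randomized ETH there are constants $c_3,\gamma_1>0$ with the following property. For every fixed $K\ge1$ and $\gamma\le\gamma_1$, no randomized algorithm solves it with probability at least $1/2$ in time $O(z^{c_3K/\gamma^2})$, even on samples of $O(z^2)$ bags in dimension $O(z)$.
\end{thm}
\begin{proof}
\emph{Upper bound.} Start from $\uu_1=\cdots=\uu_K=0$, and repeat the following step. If $\ip{\uu_k}{\x}>0$ for an instance $\x$ of an irrelevant bag, subtract $\x$ from $\uu_k$. Otherwise, if some relevant bag has no positive instance, branch over its at most $zK$ pairs $(\x,k)$ and add $\x$ to $\uu_k$. If neither case occurs, the vectors are consistent.

Let $\vv_1,\ldots,\vv_K$ be the model with margin $\gamma$, and follow the branch that always chooses its maximizing pair. Each step increases $\sum_k\ip{\uu_k}{\vv_k}$ by at least $\gamma$ and $\sum_k\|\uu_k\|^2$ by at most $1$. After $j$ steps we have $j\gamma\le\sqrt{Kj}$, so this branch stops within $K/\gamma^2$ steps. A search to that depth finds consistent vectors. By identifiability, they reveal the key instance.

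\emph{Encoding a unique clique.} Let $p=\lfloor1/(64\gamma^2)\rfloor-1$ and $Q=Kp$. For small $\gamma_1$ we have $Q\ge K/(128\gamma^2)$. Consider a $Q$-partite graph with parts $V_1,\ldots,V_Q$ of size at most $J$ that has exactly one $Q$-clique $U$. Divide the parts into $K$ groups of $p$ parts each. Two distinct vertices \emph{conflict} if they lie in the same part or in different groups.

We use one basis vector $\e_u$ for each vertex $u$ and one extra basis vector $\e_0$. Put $\x_u=\frac12(\e_u-\frac34\e_0)$. The irrelevant bags are the singletons
\[
\{-\tfrac12\e_0\},\qquad\{\tfrac12(\e_u+\e_{u'}-\tfrac54\e_0)\}\quad\text{for conflicting }u,u'.
\]
The relevant bags are $B_i=\{\x_u:u\in V_i\}$ for each $i$, and
\[
B_{u,j}=\{\x_{u'}:u'\in V_i\setminus\{u\}\}\cup\{\x_{u'}:u'\in V_j\text{ is adjacent to }u\}
\]
for each $u\in V_i$ and $j\ne i$. All instances lie in the unit ball, and all bags have size at most $z=2J$. Every relevant bag contains an instance that corresponds to a vertex of $U$. For $k\le K$, let
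\[
\vv_k=\frac1{\sqrt{p+1}}\Big(\e_0+\sum_{u\in U\text{ in group }k}\e_u\Big).
\]
No two vertices in this sum conflict. Hence these vectors fit the sample with margin $1/(8\sqrt{p+1})\ge\gamma$.

To check identifiability, take any consistent $K$-tuple and one of its vectors $\vv$. The first irrelevant bag forces $\theta=\ip{\vv}{\e_0}\ge0$. Say that $\vv$ \emph{selects} $u$ if $\ip{\vv}{\x_u}>0$, that is, if $\ip{\vv}{\e_u}>\frac34\theta$. Selecting two conflicting vertices would give $\ip{\vv}{\e_u+\e_{u'}}>\frac32\theta\ge\frac54\theta$, which an irrelevant bag forbids. So each vector selects within a single group, and at most one vertex per part.

The bags $B_i$ require a selected vertex in every part. Each of the $K$ groups is therefore served by exactly one vector, and each part has exactly one selected vertex. For a selected $u$, the bag $B_{u,j}$ forces the selected vertex of $V_j$ to be adjacent to $u$. The selected vertices thus form the clique $U$. The sample is identifiable, and the key instance of $B_i$ is the vertex of $U$ in $V_i$.

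\emph{Reduction from satisfiability.} By the sparsification lemma \cite{IPZ01}, the randomized ETH implies that, for some $\eta>0$, no bounded-error algorithm decides 3SAT with $\mu$ clauses in time $O(2^{\eta\mu})$. Split the clauses of a formula evenly into $Q$ sets. Let $V_i$ consist of the assignments to the variables of set $i$ that satisfy its clauses, and join compatible assignments from different parts. The parts have size at most $J=7^{\lceil\mu/Q\rceil}$, and a $Q$-clique exists exactly when the formula is satisfiable.

We make the clique unique by random deletion, following the idea of \cite{VV86}. For $i=1,\ldots,Q$, choose $\tau$ uniformly from $\{1,\ldots,\lceil\log J\rceil+1\}$, and keep each vertex of $V_i$ independently with probability $2^{-\tau}$. Suppose that $\nu\ge1$ vertices of $V_i$ lie in surviving cliques before this step. If $\tau=\lceil\log\nu\rceil+1$, then exactly one of them is kept with probability
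\[
\nu2^{-\tau}(1-2^{-\tau})^{\nu-1}\ge\tfrac14\cdot\tfrac12.
\]
A satisfiable formula therefore yields exactly one surviving clique with probability at least $(8\lceil\log J\rceil+8)^{-Q}$. This is $1/\mathrm{poly}(\mu)$, because $Q$ is fixed.

Build the sample from the surviving graph. Run the assumed algorithm independently on $B_1,\ldots,B_Q$, stopping it at its time bound, and accept only if the outputs form a clique. An unsatisfiable formula is never accepted. When the clique is unique, we accept with probability at least $2^{-Q}$. So $\mathrm{poly}(\mu)$ repetitions decide the formula with bounded error. Since $z=O(2^{3\mu/Q})$, the total time is
\[
\mathrm{poly}(\mu)\cdot\big(z^{O(1)}+z^{c_3K/\gamma^2}\big)\le\mathrm{poly}(\mu)\cdot\big(2^{O(\mu/Q)}+2^{384c_3\mu}\big),
\]
with absolute constants in the exponents. For small enough $c_3$ and $\gamma_1$ this is $O(2^{\eta\mu})$, a contradiction.
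\end{proof}

\section{Related Work}

When the instances of a bag are independent and identically distributed, multi-instance learning reduces to learning with noise \cite{BK98}. For dependent instances, the sample complexity grows only logarithmically with the bag size \cite{ST12}, but computational hardness is known for boxes \cite{ALS98} and for halfspaces \cite{DST12}. Those results do not determine the cost at a given margin.

The closest work concerns intersections of halfspaces. Klivans and Servedio \cite{KS08} introduced the use of degree $O(\log K/\sqrt\gamma)$, and Goel and Klivans \cite{GK19} obtained time $K^{O(1/\sqrt\gamma)}$. Lower bounds for learners with unrestricted output appear in \cite{KS09,DV21,T24}. Their margins vanish polynomially with the size of the problem, so they are compatible with time $g(\gamma)\cdot\mathrm{poly}(K)$. Theorem~\ref{thm:sq} excludes this for statistical query learners, even when every point is far from every hyperplane. Patel and Vempala \cite{PV26} gave an algorithm with exponent $O(\sqrt{d\log K\log(1/\gamma)})$. In the dimension $d=\Theta(b^2R)$ of our construction, the exponent in Theorem~\ref{thm:sq} is $\Omega(\sqrt{d\log K/\log(1/\gamma)})$ for $z=1$, which has the same dependence on $d$ and $K$.

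Several of our tools come from other settings. Creating one vector for each possible proof in a communication protocol is due to Abboud, Rubinstein and Williams \cite{ARW17}, and was refined by Rubinstein \cite{R18}. Squaring an inner product to test an equation appears, for example, in \cite{W18}. Learning a decryption rule in order to break a lattice cryptosystem is the method of Klivans and Sherstov \cite{KS09}. Our contribution is the blockwise quadratic test, combined with separated sets of guesses. It yields the trade-off between margin and bag size that nearly matches Lemma~\ref{lem:upper}.

A search over perceptron updates and a reduction from clique were used for proper agnostic learning of one halfspace in \cite{DKM19}. The hardness of fitting polytopes with a margin was studied in \cite{GKKN18}. Theorem~\ref{thm:key} adapts these ideas to noiseless bags with a unique answer, and does not require the algorithm to output a model.

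Recent papers bound the dimension needed to replace a maximum of inner products by a single inner product \cite{J26,JLMW26,AABGS26}, or an intersection of two halfspaces by one halfspace \cite{BJ26}. They limit fixed embeddings, whereas Theorems~\ref{thm:sq} and~\ref{thm:lwe} allow the learner to choose its representation from the data.

\section{Conclusion}

We have studied how fast the model behind MIMLfast can be learned when it fits the data with a margin. For prediction, the exponent of $zK$ is $1/\sqrt\gamma$ up to logarithmic factors in the stated parameter ranges. This is unconditional for statistical query learners, and assumes exponential hardness of LWE for general learners. For key instance detection, the exponent of $z$ is $\Theta(K/\gamma^2)$ under the randomized ETH. These are worst-case results, so the practical speed of MIMLfast must come from properties of the data beyond the margin.

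Two gaps remain. The statistical query bound differs from the upper bound by a factor $\log(1/\gamma)$ in the exponent. The bound for general learners needs a margin that tends slowly to zero, and we do not know how to prove it at constant margin from a standard assumption.

\end{document}
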